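# Bayesian Quadrature Is Easier Than $L^2$ Approximation for Product Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian quadrature with $T$ queries for the product Matérn-$\nu$ kernel on $[0,1]^d$, when the weight function is known but has no smoothness. Write $s=\nu+\frac12$. Existing upper bounds in this setting come from $L^2$ approximation and carry a factor $(\log T)^{(d-1)s}$. We show that this route is suboptimal for every $d\ge2$ and $\nu>0$. For every bounded weight we attain noiseless average-case error $O(T^{-s-1/2}(\log T)^{(d-2)s})$, which is minimax optimal up to a factor $\sqrt{\log T}$. For $d=2$ and noise variance $\sigma^2$, the minimax error is $\Theta(T^{-s-1/2}+\sigma T^{-1/2})$, as in one dimension. Over all probability measures, the minimax worst-case error in every dimension is $T^{-s}(\log T)^{(d-2)s+1/2}$, up to a power of $\log\log T$.

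## 1 Introduction

Bayesian quadrature (BQ) estimates an integral
$$I_p(f)=\int f(x)\,p(dx)$$
from black-box evaluations of $f$, where the weight $p$ is known and $f$ lies in a reproducing kernel Hilbert space (RKHS). Cai, Lam and Scarlett [1] measure performance uniformly over bounded weights. They show that approximating $f$ in $L^2$, and then applying Monte Carlo to the residual, gives an error of at most a constant times
$$T^{-1/2}\big(L^2\text{-error}+\sigma\big).\tag{1}$$
This is order-optimal for the isotropic Matérn kernel.

Is (1) tight in general? The product Matérn kernel is a natural test case. When $p=1$, lattice rules beat (1) by logarithmic factors. But these rules rely on algebraic structure that a rough weight destroys, so one might expect (1) to be tight for the worst weight. We show that it is not. When the nodes are adapted to $p$, a rule with $T$ nodes can control about $T\log T$ frequencies.

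### 1.1 Overview of Contributions

Throughout, $L=\log T$.

**Upper bounds.** We start from a Monte Carlo rule and cancel its error on a hyperbolic cross using additional nodes. This improves on (1) by a factor $L^s$ in the noiseless setting. A further construction extends the worst-case guarantee to all probability measures, including singular ones.

**Algorithm-independent lower bounds.** Our lower bounds allow adaptive and nonlinear algorithms. For $d=2$ and bounded weights, they match the upper bounds in the worst-case, average-case and noisy settings. For arbitrary measures, they match the worst-case power of $L$ in every dimension. For bounded weights and $d\ge3$, a gap of at most $\sqrt L$ remains in the noiseless settings.

| Noiseless setting | Polynomial factor | Via approximation | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Average case, bounded weights | $T^{-s-1/2}$ | $(d-1)s$ | $(d-2)s$ | $\max\{(d-2)s-\frac12,0\}$ |
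| Worst case, bounded weights | $T^{-s}$ | $(d-1)s$ | $(d-2)s+\frac12$ | $\max\{(d-2)s,\frac{d-1}2\}$ |
| Worst case, all measures | $T^{-s}$ | $(d-1)s$ | $(d-2)s+\frac12+o(1)$ | $(d-2)s+\frac12$ |

*Table 1: The last three columns give the exponent of $\log T$.*

### 1.2 Related Work

**The uniform weight.** For $p=1$, the optimal worst-case error is $\Theta(T^{-s}L^{(d-1)/2})$, by results of Frolov and Bykovskii (see [2]). The optimal average-case error is $\Theta(T^{-s-1/2})$ [3]. The noise term $\sigma T^{-1/2}$ goes back to Plaskota [4].

**General weights via approximation.** The best upper bounds we know for general weights come from optimal sampling recovery: $O(T^{-s}L^{(d-1)s})$ in the worst case [5], and $O(T^{-s-1/2}L^{(d-1)s})$ in the average case [6]. Every randomized approximation method has $L^2$-error $\Omega(T^{-s}L^{(d-1)s})$ [2, 7], so (1) cannot give more. Bach's equivalence between quadrature and approximation [8] concerns nodes that serve a whole family of weights. For isotropic kernels, Bandoni, Robert and Stoehr [9] adapt the node density to the weight. On the cube this improves the constant in their bound, but not the rate.

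**The worst measure.** Aistleitner, Bilyk and Nikolov [10] asked whether some measure is harder to discretize than Lebesgue measure. Ullrich [11] studies the worst measure at smoothness one and builds hard measures from sign patterns. We claim no priority for our worst-case lower bounds at $s=1$. Our lower bound for arbitrary measures is also closely related to the entropy estimates of Bilyk, Neumayer and Ullrich [12], which likewise rest on a count of dyadic boxes.

**Techniques.** Two-dimensional Riesz products were used for discrepancy lower bounds by Halász [13], and by Temlyakov [14] to prove Talagrand's small ball inequality. Bilyk and Feldheim [15] related them to binary nets. We use them as sampling densities. We also use the halving idea of the transference principle (see [10]), Smolyak's construction (see [2]), and the recursive structure of dyadic tilings [16]. The unbounded weights in our lower bound are a form of Gaussian multiplicative chaos [17].

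## 2 Problem Setup

Let $d\ge2$, and let $\mathcal H$ be the RKHS on $[0,1]^d$ of $k(x,x')=\prod_{i=1}^dk_{\rm M}(x_i,x_i')$, where $k_{\rm M}$ is the univariate Matérn kernel of smoothness $\nu>0$. Put $s=\nu+\frac12$. An algorithm knows $p$, makes at most $T$ queries $y_t=f(x_t)+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$, and outputs $\hat I$. The noise level $\sigma\in[0,1]$ may depend on $T$.

Let $\mathcal P$ be the set of probability densities bounded by a constant $p_{\max}>1$. We consider the following minimax errors.

- **Noiseless worst-case error:** $\mathcal E_{\rm wst}(T)=\sup_{p\in\mathcal P}\inf\sup_{\|f\|_{\mathcal H}\le B}|I_p(f)-\hat I|$, with the infimum over deterministic algorithms and $\sigma=0$.
- **Average-case error:** $\mathcal E_{\rm avg}(T,\sigma)=\sup_{p\in\mathcal P}\inf\sup_{\|f\|_{\mathcal H}\le B}\mathbb E|I_p(f)-\hat I|$, with the infimum over randomized algorithms.

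A superscript $\infty$ means that $\mathcal P$ is replaced by the set $\mathcal P^\infty$ of all Borel probability measures.

Constants $c,C>0$ may depend on $d$, the kernel, $B$ and $p_{\max}$, but not on $T$, $\sigma$ or $p$. We fix an integer $r>s$. A dyadic box has *shape* $j\in\mathbb N_0^d$ if its side lengths are $2^{-j_i}$. Its *level* is $|j|=\sum_ij_i$, and its *ancestors* are the dyadic boxes containing it.

## 3 Lower Bounds

**Theorem 1 (Lower Bounds).** *For arbitrary measures,*
$$\mathcal E^\infty_{\rm wst}(T)=\Omega\big(T^{-s}L^{(d-2)s+1/2}\big),\qquad \mathcal E^\infty_{\rm avg}(T,0)=\Omega\big(T^{-s-1/2}L^{(d-2)s}\big).$$
*For bounded weights,*
$$\mathcal E_{\rm wst}(T)=\Omega\big(T^{-s}L^{\max\{(d-2)s,(d-1)/2\}}\big),$$
$$\mathcal E_{\rm avg}(T,\sigma)=\Omega\big(T^{-s-1/2}L^{\max\{(d-2)s-1/2,0\}}+\sigma T^{-1/2}\big).$$

### 3.1 Proof of Theorem 1

**Step 1: Test functions.** Let $\psi(t)=(4t(1-t))^r$ on $[0,1]$. For a dyadic box $R$, let $\psi_R$ be the tensor product of copies of $\psi$ rescaled to the sides of $R$, extended by zero. At level $n$ there are $\Gamma\asymp n^{d-1}$ shapes and $N=\Gamma2^n$ boxes. Put $\phi(x)=(\psi_R(x))_R\in\mathbb R^N$. Appendix A shows that
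$$\|\langle g,\phi\rangle\|_{\mathcal H}\le C2^{(s-1/2)n}\|g\|\qquad(g\in\mathbb R^N).\tag{2}$$
Let $V(p)=\int\phi\,dp$, and let $\rho(p)$ be the infimum over $x_1,\dots,x_T$ of the distance from $V(p)$ to $\operatorname{span}\{\phi(x_t)\}$.

**Step 2: From distance to error.** We claim that, for the weight $p$, the worst-case and average-case errors are respectively at least
$$c\,2^{-(s-1/2)n}\rho(p)\qquad\text{and}\qquad c\,2^{-(s-1/2)n}N^{-1/2}\rho(p).\tag{3}$$

For the first bound, run the algorithm on $f=0$. There is a unit vector $g$, orthogonal to the resulting $\phi(x_t)$, with $\langle g,V(p)\rangle\ge\rho(p)$. The algorithm gives the same output on all multiples of $\langle g,\phi\rangle$, and (2) gives the bound.

For the second, we may assume $\sigma=0$, since an algorithm can simulate noise. Let $f=\lambda\langle G,\phi\rangle$, with $G$ standard Gaussian and $\lambda=c2^{-(s-1/2)n}N^{-1/2}$. By (2), $\|f\|_{\mathcal H}\le B$ with probability at least $3/4$. Given the algorithm's randomness and observations, the component of $G$ orthogonal to the queried $\phi(x_t)$ is still standard Gaussian. So $I_p(f)$ is conditionally Gaussian with standard deviation at least $\lambda\rho(p)$, and the error is at least $\lambda\rho(p)/2$ with probability at least $1/2$. Both events hold with probability at least $1/4$, which proves (3).

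**Step 3: The uniform weight.** Take $p=1$ and $2T\le2^n<4T$. At least half of the boxes of each shape have no node in their interior, so $\rho(1)\ge c2^{-n}\sqrt N$. Then (3) recovers the known bounds $T^{-s}L^{(d-1)/2}$ and $T^{-s-1/2}$. The constant functions $\pm c\sigma T^{-1/2}$ induce observation laws with bounded KL divergence, which gives the noise term.

**Step 4: Hard weights.** Let $\rho^*$ be the supremum of $\rho(p)$ over the class in question. For a bounded function $u$, let $\|u\|_\bullet$ denote $\|u\|_{L^1}$ for $\mathcal P^\infty$ and $\|u\|_{L^\infty}$ for $\mathcal P$. In either case, $u$ is a combination of two weights from the class, with coefficients at most $C\|u\|_\bullet$ in modulus. For $\mathcal P^\infty$, use the normalized positive and negative parts of $u$. For $\mathcal P$, use $1$ and $1+c(u-\int u)/\|u\|_{L^\infty}$.

On each of the $2^{dn}$ dyadic cubes of side $2^{-n}$, the map $\phi$ is a polynomial of bounded degree. Hence every span of $2T$ vectors $\phi(x_t)$ lies in a member of a fixed family $\mathcal W$ of at most $2^{2dnT}$ subspaces, each of dimension at most $CT$. Writing $P_W$ for orthogonal projection, we obtain
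$$\langle V(u),G\rangle\le C\rho^*\|u\|_\bullet\|G\|+\|V(u)\|\max_{W\in\mathcal W}\|P_WG\|.\tag{4}$$
For standard Gaussian $G$, chi-square tails and a union bound give $\mathbb E\max_W\|P_WG\|^2\le CTn$.

Let $K(x,y)=\langle\phi(x),\phi(y)\rangle\ge0$. We claim that
$$\iint K^2e^{\beta^2K}\,dx\,dy\le C\Gamma2^{-n}\qquad\text{if }\beta^2\le\tfrac12(n+1)^{2-d}.\tag{5}$$
Let $l_i$ be the number of leading binary digits shared by $x_i$ and $y_i$. Then $K\le\#\{j\le l:|j|=n\}$. This is zero if $|l|<n$. If $|l|=n+a$, it is at most $(a+1)^{d-1}$ and at most $(a+1)(n+1)^{d-2}$. The pairs with $|l|=n+a$ have measure at most $(n+1)^{d-1}(a+1)^{d-1}2^{-n-a}$. Since $e^{1/2}<2$, summing over $a$ proves (5).

We now let $u$ depend on $G$:

- For $\mathcal P^\infty$, take $\beta^2=\frac12(n+1)^{2-d}$ and $u(x)=e^{-\beta^2K(x,x)/2}\sinh(\beta\langle G,\phi(x)\rangle)$.
- For $\mathcal P$, take $\beta^2=1/\Gamma$ and $u(x)=\sin(\beta\langle G,\phi(x)\rangle)$.

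In both cases $0\le\mathbb E[u(x)u(y)]\le\sinh(\beta^2K(x,y))$. For large $n$, (5) therefore gives $\mathbb E\|V(u)\|^2\le C\beta^2\Gamma2^{-n}$.

Since $K(x,x)\le\Gamma$ and $\int K(x,x)\,dx\asymp\Gamma$, Gaussian integration by parts gives $\mathbb E\langle V(u),G\rangle\ge c\beta\Gamma$.

Also $\mathbb E[\|u\|_\bullet\|G\|]\le2\sqrt N$. This is immediate in the second case. In the first, a Gaussian change of measure bounds the expectation by $\int\mathbb E\|G+\beta\phi(x)\|\,dx$.

Taking expectations in (4) now yields
$$c\beta\Gamma\le C\rho^*\sqrt N+C\beta\Gamma\sqrt{Tn/N}.$$
Choose the least $n\ge1$ for which $Tn/N$ is below a sufficiently small constant. Then $2^n\asymp TL^{2-d}$, $N\asymp TL$, and $\rho^*\ge c\beta\sqrt\Gamma\,2^{-n/2}$. This is of order $\sqrt n\,2^{-n/2}$ for $\mathcal P^\infty$ and $2^{-n/2}$ for $\mathcal P$. Substituting into (3) completes the proof. ∎

## 4 Upper Bounds

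We work on the torus, using the reduction in Appendix A, and identify a quadrature rule with an atomic signed measure. The error of a Monte Carlo rule is a sum of *signed samples*, that is, point sets with independent random signs. Since $p$ is known, these can be computed without querying $f$.

In two variables, the part of a unit-variance signed sample on the hyperbolic cross of level $n$ has $L^2$ norm about $\sqrt{n2^n}$. Riesz products approximately reproduce this part with total variation only $O(\sqrt{2^n})$. So $O(2^n)$ points, rather than $O(n2^n)$, suffice to resample it with smaller variance, and we can recurse. Below, $n_k=\lceil2\log_2(k+3)\rceil$.

> **Algorithm 1:** $\mathrm{Sparsify}(S,n)$, for a signed sample $S$ in two variables
> 1. If $n<0$, return $0$.
> 2. Replace $S$ by a measure $h$ of small total variation (Lemma 2).
> 3. Draw a Monte Carlo rule $Q_0$ for $h$, and write $h-Q_0=\sum_kS_k$ (Lemma 1).
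> 4. Return $Q_0+\sum_k\mathrm{Sparsify}(S_k,n-n_k)$.

> **Algorithm 2:** Weight-adapted quadrature
> 1. Draw a Monte Carlo rule $Q_0$ for $p$ with $\Theta(T)$ nodes, and write $p-Q_0=\sum_kS_k$.
> 2. Expand each $S_k$ on a sparse grid in the last $d-2$ variables, and apply Algorithm 1 to its coefficients. This gives a rule $Q^{(k)}$ (Lemma 4).
> 3. Query $f$ at the nodes of $Q_0+\sum_kQ^{(k)}$ and output the weighted sum.

Only finitely many $k$ contribute. The resulting rule is linear and non-adaptive, and its weights may be negative. The following theorems are proved in Appendices B–D.

**Theorem 2 (Bounded Weights).** *For every $d\ge2$ and $\nu>0$,*
$$\mathcal E_{\rm avg}(T,\sigma)=O\big(T^{-s-1/2}L^{(d-2)s}+\sigma T^{-1/2}L^{(d-2)/2}\big),$$
$$\mathcal E_{\rm wst}(T)=O\big(T^{-s}L^{(d-2)s+1/2}\big).$$
*Moreover, $\mathcal E_{\rm avg}(T,\sigma)=O(\sigma T^{-1/2})$ whenever $\sigma\ge T^{-s}L^{2(d-2)s}$.*

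**Theorem 3 (Arbitrary Measures).** *For every $d\ge2$ and $\nu>0$,*
$$\mathcal E^\infty_{\rm wst}(T)=O\big(T^{-s}L^{(d-2)s+1/2}(\log L)^{6s}\big).$$

Combining these with Theorem 1 gives two sharp statements.

**Corollary 1 (Two Dimensions).** *For $d=2$,*
$$\mathcal E_{\rm wst}(T)=\Theta\big(T^{-s}\sqrt{\log T}\big),\qquad\mathcal E_{\rm avg}(T,\sigma)=\Theta\big(T^{-s-1/2}+\sigma T^{-1/2}\big).$$

Thus every bounded weight in the plane admits rules of the same order as the best lattice rules for the uniform weight.

**Corollary 2 (The Worst Measure).** *For every $d\ge2$,*
$$\mathcal E^\infty_{\rm wst}(T)=T^{-s}(\log T)^{(d-2)s+1/2+o(1)}.$$

For fixed nodes, the noiseless BQ posterior standard deviation equals the least worst-case error over the unit ball. Corollary 2 therefore also gives the smallest posterior standard deviation attainable for the worst measure. For $d\ge3$, its exponent strictly exceeds the exponent $(d-1)/2$ of Lebesgue measure.

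At $s=1$, the same bounds show that the least $L^2$ discrepancy of $T$ points with real weights is $T^{-1}(\log T)^{d-3/2+o(1)}$ for the worst measure. Indeed, this discrepancy is, up to constants, the worst-case error on a subspace of $\mathcal H$ that contains our test functions.

## 5 Conclusion

For product Matérn kernels, knowing the weight makes quadrature strictly easier than the reduction to $L^2$ approximation suggests. Several gaps remain:

- the factor $\sqrt{\log T}$ for bounded weights when $d\ge3$;
- the extra logarithm on the noise term when $d\ge3$ and $\sigma$ is within logarithmic factors of $T^{-s}$;
- the $\log\log T$ factor in Theorem 3;
- a matching average-case upper bound for arbitrary measures.

Our results concern the number of queries, and we make no claim about running time.

# Supplementary Material

## A The Product Matérn RKHS and the Periodic Sobolev Class

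The univariate Matérn RKHS is $H^s(0,1)$ with an equivalent norm (see [1, Lemma 1]). The space $\mathcal H$ is its $d$-fold Hilbert tensor power.

For $\xi\in\mathbb Z$, let $l(\xi)$ be the least integer $l\ge0$ with $|\xi|<2^l$. Apply this coordinatewise on $\mathbb Z^d$, and call $|l(\xi)|$ the *level* of $\xi$. The *block* $\{\xi:l(\xi)=l\}$ has $2^{|l|}$ elements. On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, we use the norm
$$\|f\|_*^2=\sum_\xi2^{2s|l(\xi)|}|\hat f(\xi)|^2.$$

**Reduction to the torus.** Extend a function on $[0,1]$ to $[-1,0]$ by $\sum_{k=1}^rc_kf(-x/k)$, where $\sum_kc_k(-1/k)^i=1$ for $0\le i<r$. Extend it likewise to $[1,2]$. Multiply by a smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$, and rescale $[-1,2]$ to $\mathbb T$.

This operator is bounded on $L^2$ and on $H^r$, hence on $H^s$ by interpolation. Its tensor power maps $\mathcal H$ boundedly into the periodic space. Each value of the extension is a combination of at most $r^d$ values of $f$, with bounded coefficients. It therefore suffices to prove the upper bounds on $\mathbb T^d$ for $\|\cdot\|_*$, with $p_{\max}$ replaced by $3^dp_{\max}$.

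**Proof of (2).** In one variable, let $f_j=\sum_Ig_I\psi_I$, summed over intervals of level $j$, and let $g^{(j)}$ be its coefficient vector. Disjointness of supports gives
$$\|f_j\|_{H^t(\mathbb T)}\le C2^{(t-1/2)j}\|g^{(j)}\|$$
for $t=0$ and $t=r$, and hence for all $t$ in between. For $i\le j$ and a small fixed $\delta>0$, we have $|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{s+\delta}}\|f_j\|_{H^{s-\delta}}$, which gains a factor $2^{-\delta(j-i)}$. Schur's test gives $\|\sum_jf_j\|_{H^s}^2\le C\sum_j2^{(2s-1)j}\|g^{(j)}\|^2$. Taking the tensor power and restricting to level $n$ proves (2).

## B Proofs of Theorems 2 and 3

### B.1 Notation and Two Lemmas

A *rule* $Q$ is a finite list of nodes with real weights, and $w(Q)$ is the sum of its squared weights. Repeated nodes are queried separately.

A *signed sample* is a measure $S=\sum_i\alpha_i\zeta_i\delta_{x_i}$ with finitely many fixed real coefficients $\alpha_i$. The $\zeta_i$ are independent uniform signs, independent of the positions $x_i$. It has *type* $(v,n)$ if $\sum_i\alpha_i^2\le v$ and $\max_i\alpha_i^2\le v2^{-n}$.

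A probability measure $\pi$ is *$n$-uniform* if $\hat\pi(\xi)=0$ for every $\xi\ne0$ of level at most $n$. For a random measure $\mu$ and a finite set $\Xi$ of frequencies, define the seminorm
$$[\mu]_\Xi=\Big(\frac1{|\Xi|}\sum_{\xi\in\Xi}\mathbb E|\hat\mu(\xi)|^2\Big)^{1/2}.$$
We treat two cases together.

- **Case U (for Theorem 2).** The positions are i.i.d. from an $n$-uniform measure. A *test set* $\Xi$ is a single frequency, and $\Lambda=1$.
- **Case G (for Theorem 3).** The positions are arbitrary, and we condition on them. A *test set* is a block. We assume $n\le\log_2T$, and put $b=\lceil\log_2(2+\log_2T)\rceil$ and $\Lambda=b^3$.

Write $m(\Xi)$ for the common level of the frequencies in a test set. Fix $\gamma\in(0,s-\frac12)$ and let $\varphi(a)=\min\{2^{ra},2^{\gamma a}\}$. For $k\ge0$,
$$\varphi(a+k)\le2^{rk}\varphi(a),\qquad\varphi(a-k)\le2^{-\gamma k}\varphi(a).\tag{6}$$
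The numbers $n_k$ from Section 4 satisfy
$$\sum_{k\ge0}2^{-n_k}\le\tfrac12,\qquad\sum_{k\ge0}2^{-k/4}2^{rn_k}<\infty.\tag{7}$$

**Lemma 1 (Sampling).** *Let $h$ be a signed measure with $|h|\le\Theta\pi$, where $\pi$ is a probability measure, and let $M\ge1$ be an integer. Then $h=Q_0+\sum_{k\ge0}S_k$, where $Q_0$ is a random rule with $M$ weights $\pm\Theta/M$. Each $S_k$ is a signed sample with $M_k=2^{\lfloor k/2\rfloor}M$ positions i.i.d. from $\pi$ and coefficients $\Theta/(2M_k)$. The series converges in mean square on every bounded function.*

*Proof.* Let $Z_i=\pm\delta_{x_i}$ be i.i.d., with $x_i\sim\pi$ and the conditional mean of the sign chosen so that $\Theta\,\mathbb EZ_i=h$. The averages $A_m=\frac\Theta m\sum_{i\le m}Z_i$ converge to $h$. Take $Q_0=A_M$ and telescope, using
$$A_{2m}-A_m=\frac\Theta{2m}\sum_{i\le m}(Z_{m+i}-Z_i).$$
Swap each pair according to an independent uniform sign $\zeta_i$. The sum becomes $\sum_i\zeta_iZ_i'-\sum_i\zeta_iZ_i''$, where the $Z_i',Z_i''$ are i.i.d. and independent of the $\zeta_i$. Each of the two sums is a signed sample. ∎

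The $S_k$ are dependent, so we combine them only through the triangle inequality. The next lemma is the main step. It is proved in Appendices C and D.

**Lemma 2 (Compression).** *Let $S$ be a signed sample of type $(v,n)$ on $\mathbb T^2$, with $n\ge0$. From $S$ one can construct a signed measure $h$, a number $\Theta$ and a probability measure $\pi'$ such that $|h|\le\Theta\pi'$ and, for every test set $\Xi$,*
$$\mathbb E\Theta^2\le C\Lambda^2v2^n,\qquad[S-h]_\Xi\le C\Lambda\sqrt v\,\varphi(m(\Xi)-n).$$
*In Case U, $\pi'$ is $n$-uniform.*

### B.2 Two Variables

**Lemma 3.** *Let $S$ be a signed sample of type $(v,n)$ on $\mathbb T^2$, with $n\in\mathbb Z$. From $S$ and independent randomness one can construct a rule $Q$ with at most $C_1\Lambda^22^n$ nodes such that, for every test set $\Xi$,*
$$\mathbb Ew(Q)\le v,\qquad[S-Q]_\Xi\le C_2\Lambda\sqrt v\,\varphi(m(\Xi)-n).$$
*The law of $S-Q$ can be made symmetric.*

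*Proof.* We use induction on $n$. For $n<0$, take $Q=0$, since $[S]_\Xi\le\sqrt v$ and $\varphi(m(\Xi)-n)\ge1$.

For $n\ge0$, apply Lemma 2. Then apply Lemma 1 to $h$, conditionally on $S$, with $M=K\Lambda^22^n$, where $K$ is a large integer constant. The sample $S_k$ has type $(v_k,n-n_k)$, where
$$v_k=\frac{\Theta^2}{4M_k},\qquad\mathbb Ev_k\le\frac CK2^{-k/2}v.$$
In Case U its positions are i.i.d. from an $n$-uniform, and hence $(n-n_k)$-uniform, measure. Induction gives rules $Q^{(k)}$, and we put $Q=Q_0+\sum_kQ^{(k)}$.

By (7), $Q$ has at most $(K+C_1/2)\Lambda^22^n$ nodes. Also $\mathbb Ew(Q)\le\mathbb E\Theta^2/M+\sum_k\mathbb Ev_k\le Cv/K$. Finally,
$$S-Q=(S-h)+\sum_k(S_k-Q^{(k)}),$$
so (6) and (7) give
$$[S-Q]_\Xi\le\big(C+C'C_2K^{-1/2}\big)\Lambda\sqrt v\,\varphi(m(\Xi)-n).$$
Here $C$ and $C'$ do not depend on $K$, $C_1$ or $C_2$. The induction closes with $K$ large, $C_1=2K$ and $C_2=\max\{2C,1\}$.

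For symmetry, replace $Q(S)$ by $\zeta Q(\zeta S)$, with an independent uniform sign $\zeta$. ∎

### B.3 More Variables

**Lemma 4.** *Let $S$ be a signed sample on $\mathbb T^d$ with $M\ge2^n$ equal coefficients $\alpha$, and put $v=M\alpha^2$. In Case U, assume that the positions are i.i.d. uniform. There is a random rule $Q$ such that, for every test set $\Xi$,*
$$[S-Q]_\Xi\le C\Lambda\sqrt v\,\varphi(m(\Xi)-n).$$
*For $n<0$, $Q=0$. For $n\ge0$, it has at most $C\Lambda^22^n(n+1)^{d-2}$ nodes, and $\mathbb Ew(Q)\le Cv(n+1)^{d-2}$. In Case U, moreover,*
$$\mathbb E|(S-Q)(f)|^2\le Cv\,2^{-2sn}\|f\|_*^2.\tag{8}$$

*Proof.* In one variable, let $P_j$ denote interpolation of degree $r$ at $r+1$ equispaced nodes in each dyadic interval of level $j$, and let $P_{-1}=0$. Then
$$(P_j-P_{j-1})g=\sum_uc_u(g)e_u,\qquad c_u(g)=g(z_u)-P_{j-1}g(z_u).$$
Here $z_u$ runs over the nodes of level $j$, and $e_u$ is the corresponding Lagrange polynomial restricted to its interval. The $e_u$ are uniformly bounded, and each $c_u$ is a rule with at most $r+2$ bounded weights. Taylor's theorem gives
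$$|\hat c_u(\xi)|\le C\min\{1,2^{(r+1)(l(\xi)-j)}\}.$$

Write $x=(x',x'')\in\mathbb T^2\times\mathbb T^{d-2}$, and tensorize this expansion in $x''$. An index $u$ now consists of a shape $j\in\mathbb N_0^{d-2}$, a box $I$ of that shape, and one of $(r+1)^{d-2}$ local nodes. Define
$$S_u=\sum_{i:\,x_i''\in I}\alpha\,e_u(x_i'')\,\zeta_i\delta_{x_i'}.$$
Then $\hat S(\xi)=\sum_u\hat S_u(\xi')\hat c_u(\xi'')$, with absolute convergence.

Condition on the $x_i''$, and let $M_I$ be the number of them in $I$. The sample $S_u$ has type $(v_I,n-|j|)$, with $v_I=C\alpha^2(M_I+2^{n-|j|})$. For each shape, $\sum_Iv_I\le Cv$.

Apply Lemma 3 to each $S_u$ with independent randomness, and set $Q=\sum_uQ_u\otimes c_u$. Only shapes with $|j|\le n$ contribute. Each contributes at most $C\Lambda^22^n$ nodes and at most $Cv$ to $\mathbb Ew(Q)$. This gives the two size bounds.

For a fixed shape and local node, the residuals $S_u-Q_u$ for different boxes are independent and symmetric, so their second moments add. We use the triangle inequality over shapes and local nodes. If $\Xi$ lies in the block $(l',l'')$, this gives
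$$[S-Q]_\Xi\le C\Lambda\sqrt v\sum_j\varphi(|l'|+|j|-n)\prod_{i=1}^{d-2}\min\{1,2^{(r+1)(l_i''-j_i)}\}.$$
By (6), the summand is at most $\varphi(m(\Xi)-n)\prod_i2^{-\min\{\gamma,1\}|j_i-l_i''|}$. The first claim follows.

In Case U, translate $S$ by an independent uniform vector, apply the construction, and translate back. The translated sample has the same law as $S$ and is independent of the translation. All previous bounds persist, and averaging over the translation gives
$$\mathbb E|(S-Q)(f)|^2=\sum_\xi|\hat f(\xi)|^2[S-Q]_{\{\xi\}}^2.$$
Since $\varphi(a)\le2^{sa}$ for all $a$, this proves (8). ∎

### B.4 Completion of the Proofs

Apply Lemma 1 to $h=p$ with $M=\lfloor cT\rfloor$. In Case U, take $\pi$ uniform and $\Theta=3^dp_{\max}$. In Case G, take $\pi=p$ and $\Theta=1$. Let $n$ be the largest integer with $\Lambda^22^n(n+1)^{d-2}\le M$, so that
$$2^{-n}\asymp\Lambda^2L^{d-2}/T.$$
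Apply Lemma 4 to $S_k$ at level $n-n_k$, and put $Q=Q_0+\sum_kQ^{(k)}$. By (7), $Q$ has $O(M)$ nodes. It needs at most $T$ queries if $c$ is small.

**Worst case.** By (6) and (7), $[p-Q]_\Xi\le C\Lambda T^{-1/2}\varphi(m(\Xi)-n)$. Since $2\gamma<2s-1<2r$,
$$\mathbb E\sup_{\|f\|_*\le1}|(p-Q)(f)|^2\le\frac{C\Lambda^2}T\sum_{m\ge0}(m+1)^{d-1}2^{(1-2s)m}\varphi(m-n)^2\le Cn2^{-2sn}.$$
Some realization of $Q$ therefore has worst-case error at most $C\Lambda^{2s}T^{-s}L^{(d-2)s+1/2}$. This proves Theorem 3 and the worst-case part of Theorem 2.

**Average case.** In Case U, (7) and (8) give
$$\big(\mathbb E|(p-Q)(f)|^2\big)^{1/2}\le CT^{-1/2}2^{-sn}\|f\|_*.$$
Observation noise adds variance $\sigma^2\mathbb Ew(Q)\le C\sigma^2L^{d-2}/T$. This proves the first bound in Theorem 2.

For its last claim, instead take the largest $n$ with $2^n(n+1)^{2(d-2)}\le M$, and average $(n+1)^{d-2}$ queries at each node of the $Q^{(k)}$. The error becomes $O(T^{-s-1/2}L^{2(d-2)s}+\sigma T^{-1/2})$. ∎

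## C Riesz Products and Lemma 2 in Case U

### C.1 Frequency Decomposition

Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. On $\mathbb T$, let $\chi_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$ for $j\ge0$, and zero for $j<0$. Put
$$\Delta_j=\chi_j-\chi_{j-1},\qquad\tilde\Delta_j=\chi_{j+1}-\chi_{j-2}.$$
Then $\tilde\Delta_j\Delta_j=\Delta_j$. The multiplier $\tilde\Delta_j$ is supported in $|\xi|<2^{j+1}$ and, if $j\ge2$, in $|\xi|>2^{j-3}$. By Poisson summation, the kernel $F_j$ of $\Delta_j$ satisfies
$$|F_j(x)|+2^{-j}|F_j'(x)|\le C2^j(1+2^j|x|)^{-2}\qquad(|x|\le\tfrac12).\tag{9}$$
Let $\Phi_j$ be the Fejér kernel of degree $2^j-1$, averaged over shifts in $[-2^{-j},2^{-j}]$. It has integral one, and $C\Phi_j$ dominates the right side of (9).

On $\mathbb T^2$ we use tensor products of these objects, indexed by $j\in\mathbb N_0^2$. Let $C_0$ bound the $L^1$ norms of the kernels of the $\tilde\Delta_j$.

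### C.2 The Construction

Let $\mu$ be a signed measure on $\mathbb T^2$ and let $\theta>0$. For $0\le\ell\le n$, put $\theta_\ell=2^{-\ell/4}\theta$, and let $\operatorname{clip}_\ell$ truncate a real number to $[-\theta_\ell,\theta_\ell]$. For $|j|=n-\ell$, define
$$u_j=\tilde\Delta_j\operatorname{clip}_\ell(\Delta_j\mu),\qquad\eta_j=\Delta_j\mu-\operatorname{clip}_\ell(\Delta_j\mu).$$
Then $|u_j|\le C_0\theta_\ell$ and $\Delta_j\mu=u_j+\tilde\Delta_j\eta_j$.

Fix an integer $g>\max\{6,1/\gamma\}$. Divide the shapes of level $n-\ell$ into classes $J$ according to $j_1$ modulo $g(\ell+1)$. Define
$$\Pi_J^\pm=\prod_{j\in J}\Big(1\pm\frac{u_j}{C_0\theta_\ell}\Big)\ge0,\qquad\Psi(\mu)=\sum_{\ell=0}^n\sum_JC_0\theta_\ell\,\frac{\Pi_J^+-\Pi_J^-}2.$$

Consider a product $\prod_{j\in A}u_j$ with $A\subseteq J$ and $|A|\ge2$, and put $b_i=\max_{j\in A}j_i$. In coordinate $i$, one factor has frequencies of modulus above $2^{b_i-3}$. The other factors together contribute at most $2^{b_i+2-g}\le2^{b_i-4}$. Hence every frequency of the product lies in a block $l$ with
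$$l_i\ge b_i-3,\qquad|l|\ge n-\ell+g(\ell+1)-6>n+\ell.\tag{10}$$
This has two consequences.

**Domination.** The function $(\Pi_J^++\Pi_J^-)/2$ is $1$ plus products of at least two factors. It is therefore an $n$-uniform probability density. Since it dominates $|\Pi_J^+-\Pi_J^-|/2$, we obtain
$$|\Psi(\mu)|\le\Theta\pi',\qquad\Theta=C_0\sum_\ell g(\ell+1)\theta_\ell\le C\theta,\tag{11}$$
where $\pi'$ is an $n$-uniform mixture of these densities.

**Error formula.** Fix a block $l$ with $|l|=n+a$. By (10), nonlinear terms reach this block only if $\ell<a$ and
$$A\subseteq J(l):=\{j\in J:j\le l+(3,3)\}.$$
In that case $|J(l)|\le1+(a+\ell+6)/(g(\ell+1))\le a/g+2$. Let $Y_l(\mu)$ be the sum of these nonlinear terms of $\Psi(\mu)$, so that $Y_l=0$ for $a\le0$. On the block $l$, the Fourier coefficients of $\mu-\Psi(\mu)$ agree with those of
$$\sum_{|j|\le n}\tilde\Delta_j\eta_j+\sum_{|j|>n}\Delta_j\mu-Y_l(\mu).\tag{12}$$
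Only shapes with $|j_i-l_i|\le2$ for both $i$ contribute to the two sums.

For $a\ge1$, $Y_l$ involves $O(a^2)$ classes, each with at most $2^{a/g+2}$ subsets. Every normalized factor is bounded by one. Also $\mu\mapsto u_j$ is $C$-Lipschitz from total variation to $L^1$. Therefore
$$\|Y_l(\mu)\|_{L^\infty}\le C\theta2^{\gamma a},\qquad\|Y_l(\mu)-Y_l(\mu')\|_{L^1}\le C2^{\gamma a}\|\mu-\mu'\|_{\rm TV},\tag{13}$$
where we used $a^32^{a/g}\le C2^{\gamma a}$.

### C.3 Proof of Lemma 2 in Case U

Take $\theta=\sqrt{v2^n}$ and $h=\Psi(S)$. By (11), it remains to bound the three terms of (12) at a single frequency $\xi$ of level $n+a$.

The middle term has second moment at most $Cv$, and vanishes for $a<-4$.

The other two terms are odd functions of the signs, so they have mean zero given the positions. We apply the Efron–Stein inequality to the signs. Flipping $\zeta_i$ changes $S$ by $2|\alpha_i|$ in total variation. Thus (13) gives $\mathbb E|\hat Y_l(\xi)|^2\le Cv2^{2\gamma a}$.

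Finally, let $|j|=n-\ell$. The summands of $\Delta_jS(y)=\sum_i\alpha_i\zeta_iF_j(y-x_i)$ are independent, centered and bounded by $C\sqrt{v2^{|j|}}$. Since the law of the positions is $n$-uniform,
$$\mathbb EF_j(y-x_i)^2\le C2^{|j|}\,\mathbb E\Phi_j(y-x_i)=C2^{|j|}.$$
The clipping threshold is $\theta_\ell=2^{\ell/4}\sqrt{v2^{|j|}}$.

Let $A_i(y)$ be the event that the sum without its $i$th term exceeds $\theta_\ell-C\sqrt{v2^{|j|}}$ in modulus. This event is independent of $x_i$. By Bernstein's inequality, its probability is at most $C\exp(-c2^{\ell/4})$. Flipping $\zeta_i$ changes $\hat\eta_j(\xi)$ by at most
$$2|\alpha_i|\int|F_j(y-x_i)|\,\mathbf 1_{A_i(y)}\,dy.$$
Cauchy–Schwarz and Efron–Stein now give
$$\mathbb E|\hat\eta_j(\xi)|^2\le Cv\exp(-c2^{\ell/4})\le Cv2^{-2r\ell}.$$
The contributing shapes have $|\ell+a|\le4$. Hence all three terms have second moment at most $Cv\varphi(a)^2$. ∎

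## D Lemma 2 in Case G

For arbitrary positions, $\Delta_jS$ can be concentrated, and clipping then loses too much. We first subtract a measure that agrees with $S$ on the rectangles where the positions accumulate.

Dyadic rectangles in $[0,1)^2$ are half-open. The *parent* $R^-$ of a rectangle of shape $j$ is its ancestor of shape $((j_1-1)_+,(j_2-1)_+)$. A *packing* is a family of pairwise disjoint dyadic rectangles of the same level.

### D.1 Packings

**Lemma 5.** *Fix a level $k$.*

*(a) For $1\le N\le2^k$, the number of packings with at most $N$ members, each carrying a sign, is at most $\exp(CN(1+\log(2^k/N)))$.*

*(b) Let $\omega$ be a positive measure of mass at most one. If every member of a packing $\mathcal F$ satisfies $\omega(R^-)\ge\kappa$, then for every integer $D\ge1$,*
$$|\mathcal F|\le8D^2/\kappa+3D(k+1)2^{k-D}.$$

*(c) Let $w_R\ge0$, and let $W$ be the maximum of $\sum_{R\in\mathcal F}w_R$ over packings. For every $\delta>0$, there is a positive measure $q$ of mass at most $W+\delta$ with $q(R)>w_R$ for all $R$ of level $k$.*

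*Proof.* (a) Inside a dyadic rectangle of level below $k$, a packing cannot contain both a member of full width and a member of full height. So one of the two bisections cuts no member. Starting from the unit square and recursing, we encode the packing by a tree. It has at most $\sum_{i\le k}\min\{2^i,N\}\le N(3+\log_2(2^k/N))$ nonempty nodes, each described by one of boundedly many symbols.

(b) There are at most $4/\kappa$ members with a side of length one. Set these aside. For a remaining member $R=I\times J$, let $\hat I$ be the parent interval of $I$. Write $R'\prec R$ if $\hat I'\supsetneq\hat I$ and $J'\subsetneq J$. Let the *depth* of $R$ be the length of the longest chain of members preceding it.

Fix $J$, and call an interval $I'$ *blocked* if $I'\times J'\in\mathcal F$ for some $J'\subsetneq J$. Suppose $I\times J$ has depth at least $D$. By disjointness, a point of $I$ lies in no blocked interval. Yet it lies in at least $D$ dyadic intervals that have a blocked child.

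Reveal the binary digits of a uniform point one at a time. Whenever the current interval has a blocked child, the point enters a blocked interval with probability at least $1/2$. So the points just described have measure at most $2^{-D}$. Summing over $J$ and over the $k+1$ shapes, at most $(k+1)2^{k-D}$ members have depth at least $D$.

Among members of equal depth, the doubled rectangles $\hat I\times J$ are equal or disjoint, and each arises from at most two members. Hence there is a packing $\mathcal F'$ of doubled rectangles with
$$|\mathcal F|\le2D|\mathcal F'|+(k+1)2^{k-D}.$$
Repeating the argument in the second coordinate produces a packing of parents, which has at most $1/\kappa$ members. The bound follows.

(c) Order the rectangles of level $k$ by $I\supseteq I'$ and $J\subseteq J'$. Antichains are exactly packings, and the members of a chain have a common point. Round each $w_R$ strictly up to a multiple $m_R\varepsilon$ of a small $\varepsilon$, and replace $R$ by $m_R$ incomparable copies. By Dilworth's theorem, the resulting poset is partitioned into as many chains as the size of its largest antichain. Place mass $\varepsilon$ at a common point of each chain. ∎

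### D.2 Flattening a Signed Sample

By scaling, assume $v=1$. Let $\mathsf E_i\mu$ be the function equal to $2^{|i|}\mu(R)$ on each rectangle $R$ of shape $i$. In the rest of this appendix, $\|\cdot\|_t$ denotes the $L^t$ norm over both the signs and $\mathbb T^2$.

**Lemma 6.** *There is a signed measure $h_0$ with $\mathbb E\|h_0\|_{\rm TV}^2\le C2^n$ such that $\mu=S-h_0$ satisfies $\mathsf E_i\mu=0$ for $|i|\le n$. For $|i|=n+a$ with $a\ge1$, and for $t\ge2$,*
$$\|\mathsf E_i\mu\|_2\le Ca^22^{|i|/2},\qquad\|\mathsf E_i\mu\|_t\le C\sqrt t\,\Lambda a^52^{|i|-n/2}.\tag{14}$$

*Proof.* Let $\omega=\sum_i\alpha_i^2\delta_{x_i}$ and $\kappa_a=2^{-n}(a+b)^6$. Call a rectangle $R$ *heavy* if its level is at most $n$, or if its level is $n+a$ with $a\ge1$ and $\omega(R)\ge\kappa_a$. Otherwise call it *light*. Call $R$ *prescribed* if $R^-$ is heavy.

The heavy and prescribed families are finite, closed under taking ancestors, and independent of the signs. Every heavy rectangle is prescribed.

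**Step 1: A dominating measure.** Let $W_k$ be the maximum of $\sum_{R\in\mathcal F}|S(R)|$ over packings of prescribed rectangles of level $k$. This is a maximum of variables that are sub-Gaussian with variance proxy one, indexed by signed packings. For $k\le n+2$, Lemma 5(a) gives $\mathbb EW_k^2\le C2^k$.

For $k=n+2+a$ with $a\ge1$, every prescribed $R$ has $\omega(R^-)\ge\kappa_a$. Apply Lemma 5(b) with $D=2(a+b)$. Since $k+1\le2^b(a+2)$, each packing has at most $C2^n(a+b)^{-4}$ members. Lemma 5(a) then gives $\mathbb EW_k^2\le C2^n(a+b)^{-3}$.

Thus $\sum_k(\mathbb EW_k^2)^{1/2}\le C2^{n/2}$. Adding the measures from Lemma 5(c) over all levels, we obtain a positive measure $q$ with
$$q(R)>|S(R)|\ \text{ for all prescribed }R,\qquad\mathbb E\|q\|_{\rm TV}^2\le C2^n.$$

**Step 2: Extension.** For $\tau\in[0,1]$, define positive masses $m_\tau(R)$ by induction on the level:

- If $R$ is prescribed, put $m_\tau(R)=q(R)+\tau S(R)$.
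- Otherwise, if $R$ has a side of length one, put $m_\tau(R)=m_\tau(R^-)/2$.
- Otherwise, $R$ is the intersection of a vertical half $R'$ and a horizontal half $R''$ of $R^-$. Put $m_\tau(R)=m_\tau(R')m_\tau(R'')/m_\tau(R^-)$.

The four quadrants of a rectangle are either all prescribed or all not, so induction shows that $m_\tau$ is additive under bisection. Beyond a finite resolution every split is even. Hence $m_\tau$ is a measure with piecewise constant density.

Put $h_0=m_1-m_0$. Then $\|h_0\|_{\rm TV}\le3\|q\|_{\rm TV}$, and $\mu=S-h_0$ vanishes on all prescribed rectangles.

**Step 3: The remaining rectangles.** Fix a non-prescribed $R$ of shape $i$, with $|i|=n+a$. For $j\le i$, let $R_j$ be its ancestor of shape $j$. Put $\lambda_j=\partial_\tau\log m_\tau(R_j)$, and $\lambda_j=0$ if an index of $j$ equals $-1$. By construction, the mixed difference
$$\lambda_j-\lambda_{j-(1,0)}-\lambda_{j-(0,1)}+\lambda_{j-(1,1)}$$
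vanishes unless $R_j$ is prescribed.

The shapes $j\le i$ with $R_j$ prescribed form a staircase. Summing the mixed differences shows that $\lambda_i$ is the sum of $\lambda_j$ over the outer corners of the staircase, minus the sum over its inner corners. Here the outer corners are the maximal elements, and the inner corners are the coordinatewise minima of consecutive maximal elements.

All corners are light. For an outer corner $j$, one of $j+(1,0)$ and $j+(0,1)$ is a non-prescribed shape $\le i$, whose light parent contains $R_j$. For an inner corner $j$, the shape $j+(1,1)$ is non-prescribed and has parent $R_j$.

At a corner, $\lambda_j=S(R_j)/m_\tau(R_j)$. Integrating $\partial_\tau m_\tau(R)=m_\tau(R)\lambda_i$, and noting that $R$ is itself light, we obtain
$$|\mu(R)|\le2\sum_{\text{light }P\supseteq R}\beta_{R,P}|S(P)|,\qquad\beta_{R,P}=\int_0^1\frac{m_\tau(R)}{m_\tau(P)}\,d\tau.$$
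Light rectangles have level above $n$, so the sum involves at most $a^2$ shapes.

For fixed $P$, the $\beta_{R,P}$ sum to one over the $R\subseteq P$ of shape $i$. Also $\mathbb E\sum_PS(P)^2\le1$ over each shape. Together these give $(\mathbb E\sum_R\mu(R)^2)^{1/2}\le2a^2$, which is the first bound in (14).

Each light $P$ in the sum has $\omega(P)\le\kappa_a$. Khintchine's inequality gives
$$(\mathbb E|S(P)|^t)^{1/t}\le\sqrt{t\kappa_a}\le C\sqrt t\,\Lambda a^32^{-n/2},$$
and the second bound follows. ∎

### D.3 Completion of the Proof of Lemma 2

Let $\mu=S-h_0$ and $\theta=\Lambda2^{n/2}$, and put $h=h_0+\Psi(\mu)$. Take $\Theta=\|h\|_{\rm TV}$ and $\pi'=|h|/\Theta$, choosing any $\pi'$ if $h=0$. Lemma 6 and (11) give $\mathbb E\Theta^2\le C\Lambda^22^n$.

We have $S-h=\mu-\Psi(\mu)$. By (12), (13) and Parseval's identity, it remains to show that
$$\|\Delta_j\mu\|_2\le Ce^22^{|j|/2}\quad\text{for }|j|=n+e,\ e\ge1,\tag{15}$$
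$$\|\eta_j\|_2\le C\Lambda2^{|j|/2}2^{-r\ell}\quad\text{for }|j|=n-\ell,\ \ell\ge0.\tag{16}$$

Let $\mathsf D_i$ be the Haar projection of shape $i$, so that $\Delta_j\mu=\sum_i\Delta_j\mathsf D_i\mathsf E_i\mu$. In one variable, (9) shows that the kernel of $\Delta_j\mathsf D_i$ is at most $C2^{j-i}2^j(1+2^j|x-y|)^{-2}$ in modulus when $i>j$. Hence, on every $L^t(\mathbb T^2)$,
$$\|\Delta_j\mathsf D_i\|\le C2^{-(i_1-j_1)_+-(i_2-j_2)_+}.$$
Summing over the shapes of one level $k$ gives
$$\sum_{|i|=k}\|\Delta_j\mathsf D_i\|\le C\big(1+\big|k-|j|\big|\big)2^{-(k-|j|)_+}.\tag{17}$$
With the first bound in (14), this gives
$$\|\Delta_j\mu\|_2\le C\sum_{a\ge1}(1+|a-e|)2^{-(a-e)_+}a^22^{(n+a)/2},$$
which proves (15).

For (16), put $a_0=4r(\ell+1)$. Write $\Delta_j\mu=X+Z$, where $X$ collects the Haar levels up to $n+a_0$ and $Z$ collects the rest. Take $t=8r+2$. By (14) and (17),
$$\|Z\|_2\le C\sum_{a>a_0}(a+\ell)2^{-a-\ell}a^22^{(n+a)/2}\le C2^{|j|/2}2^{-r\ell},$$
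$$\|X\|_t\le C\Lambda\sum_{1\le a\le a_0}(a+\ell)2^{-a-\ell}a^52^{n/2+a}\le C\Lambda(\ell+1)^72^{n/2-\ell}\le C\Lambda2^{|j|/2}.$$
The map $x\mapsto x-\operatorname{clip}_\ell(x)$ is $1$-Lipschitz, so $|\eta_j|\le|Z|+|X|\mathbf 1_{\{|X|>\theta_\ell\}}$. Since $\theta_\ell=2^{\ell/4}\Lambda2^{|j|/2}$,
$$\big\|X\mathbf 1_{\{|X|>\theta_\ell\}}\big\|_2^2\le\theta_\ell^{2-t}\|X\|_t^t\le C\Lambda^22^{|j|}2^{-2r\ell}.$$
This proves (16), and with it Lemma 2 in Case G. ∎
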